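# A Short Proof of the Convergence Rates of Multi-DISCOM

Claude

*Autonomous unpublished manuscript*

*Abstract:* Multi-DISCOM estimates a coefficient matrix and an error precision matrix from block-missing data. This note gives a short proof of the four error bounds in the main result on the method, Theorem 3.4 of Wang, Li and Liu (2024). The proof has two steps. First, Bernstein's inequality controls the noise at the true parameters. Second, a deterministic argument shows that alternating minimization never leaves a fixed ball. The rates, penalties and probability are those of the original theorem, and smaller penalties can give sharper rates. The bounds hold for the iterates of the original algorithm and for a local minimizer of its objective, under three explicit conditions on the sample sizes. Gaussian examples show that the statement fails for the global minimizer, and that it fails if any of the three conditions is deleted.

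*Key words and phrases:* Alternating minimization; Block-missing data; Graphical Lasso; Multi-response regression

## 1. Introduction

When the responses in a regression are correlated, it is natural to estimate the coefficients together with the precision matrix of the errors. For complete data, Rothman et al. (2010) did so by penalized likelihood. In multi-modal studies, however, a subject may lack a whole group of predictors. For one response, Yu et al. (2020) handled this by estimating each second moment from the subjects for whom it is available. Wang, Li and Liu (2024), henceforth WLL, combined the two ideas in Multi-DISCOM. Their Theorem 3.4 bounds the errors of both estimated matrices. It comes after separate results on the moments and on two initial estimators, and its rates involve the overlaps between missingness patterns.

Several related procedures have been analyzed. Chen and Banerjee (2016) studied alternating estimation with a fresh sample at each update. Alam et al. (2025) bounded the errors of three successive updates when only responses are missing, which is the closest analysis to the present one. For one response, Risebrow and Berrett (2026) found minimax rates under block missingness. Their bounds, like those of Loh and Wainwright (2012), involve the Euclidean norm of the coefficients, and Lemma 1 below uses the same idea.

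In this note, one elementary inequality handles both updates and both initial estimators. It is the standard Lasso inequality (Bickel et al., 2009), in the gradient form used by Loh and Wainwright (2015). The two curvature bounds are also of a standard kind (van de Geer and Bühlmann, 2009; Rothman et al., 2008). The simplification comes from two observations. The overlaps between patterns never need to be counted. Also, the one-line factorization (S.3) controls the noise for all precision matrices near the truth at once, so no error has to be tracked across iterations. The only external tool in the proof is Bernstein's inequality.

The scope of the result needs a plain statement. WLL place their Conditions (A1)–(A4) and their proofs in a supplement that I have not seen. I therefore state my own conditions, and I do not claim that they follow from theirs. Under sub-Gaussian tails and bounded eigenvalues alone, the literal statement of their theorem is false. Theorem 2 proves it with the qualifications listed in the abstract, and each qualification is backed by a counterexample.

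Section 2 recalls the method, Section 3 states the results, and Section 4 gives the counterexamples. The proofs follow the conclusion.

## 2. Methodology

### 2.1 Problem setup and notations

Let $(x_i,y_i)\in\mathbb R^p\times\mathbb R^q$, $i\le n$, be i.i.d. and centered, with $p,q\ge2$ and
$$y_i=B^{*\top}x_i+\epsilon_i .$$
The error $\epsilon_i$ is uncorrelated with $x_i$ and has covariance $\Sigma_\epsilon=(C^*)^{-1}$. Thus
$$\Sigma_{XY}=\Sigma_{XX}B^*,\qquad \Sigma_{YY}=B^{*\top}\Sigma_{XX}B^*+\Sigma_\epsilon. \tag{2.1}$$
The matrices $B^*$ and $C^*$ have $s_B$ and $s_C\ge q$ nonzero entries.

The missingness pattern is fixed. If data are missing completely at random, we condition on it. Let $n_{XX}$, $n_{XY}$ and $n_{YY}$ be the smallest numbers of subjects on which two predictors, a predictor and a response, and two responses are jointly observed. Put $n_0=\min(n_{XX},n_{XY})$.

The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\|\cdot\|_{L_1}$ is the largest absolute column sum. Hence $\|GH\|_\infty\le\|G\|_\infty\|H\|_{L_1}$. Write $\langle G,H\rangle=\operatorname{tr}(G^\top H)$, $b=\|B^*\|_{L_1}$, $h=\|B^*C^*\|_{L_1}$, and
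$$r_{XX}=\sqrt{\frac{\log p}{n_{XX}}},\quad r_{XY}=\sqrt{\frac{\log (pq)}{n_{XY}}},\quad r_{YY}=\sqrt{\frac{\log q}{n_{YY}}},\quad r=\sqrt{\frac{\log (pq)}{n_0}}.$$

### 2.2 The Multi-DISCOM method

Each second moment is first averaged over the subjects on which both variables are observed. The matrix $\hat\Sigma_{XX}$ multiplies these averages by $1$ on the diagonal, by $\alpha_1$ elsewhere within a modality, and by $\alpha_2$ across modalities. The matrix $\hat\Sigma_{XY}$ multiplies them by $\alpha_3$, and $\hat\Sigma_{YY}$ leaves them unchanged. Define
$$S(B)=\hat\Sigma_{YY}-B^\top\hat\Sigma_{XY}-\hat\Sigma_{XY}^\top B+B^\top\hat\Sigma_{XX}B .$$
For symmetric $C\succ0$, the objective of WLL is
$$F(B,C)=\langle C,S(B)\rangle-\log\det C+\lambda_B\|B\|_1+\lambda_C\|C\|_1 .$$

The method requires weights for which $\hat\Sigma_{XX}\succeq0$, since otherwise $F(\cdot,C)$ is unbounded below. All statements about the estimators refer to such weights.

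With $U=B-B^*$ and $W=\hat\Sigma_{XY}-\hat\Sigma_{XX}B^*$, we have
$$S(B)=S(B^*)-U^\top W-W^\top U+U^\top\hat\Sigma_{XX}U. \tag{2.2}$$

### 2.3 Computational algorithm

Fix $R\in[\|C^*\|_1,\infty]$. Algorithm 1 of WLL alternates two convex problems.

- A *B-update* of $C$ with penalty $\lambda$ minimizes $\langle C,S(B)\rangle+\lambda\|B\|_1$ over $B$.
- The *C-update* of $B$ with penalty $\mu$ minimizes $\langle C,S(B)\rangle-\log\det C+\mu\|C\|_1$ over $C\succ0$ with $\|C\|_1\le R$.

Initially, $\hat B_0$ is a B-update of $I$ with penalty $\lambda_{B_0}$, and $\hat C_0$ is the C-update of $\hat B_0$ with penalty $\lambda_{C_0}$. For $t\ge1$, $\hat B_t$ is a B-update of $\hat C_{t-1}$ with penalty $\lambda_B$, and $\hat C_t$ is the C-update of $\hat B_{t-1}$ with penalty $\lambda_C$. The results are unchanged if $\hat C_t$ is computed from $\hat B_t$.

## 3. Theoretical study

We use two regularity conditions, with constants $L,\kappa\ge1$.

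**(C1)** The vector $z_i=(x_i^\top,y_i^\top)^\top$ is sub-Gaussian: $\|u^\top z_i\|_{\psi_2}\le L\|u\|_2$ for all $u$. Also $r,r_{YY}\le1$. The weights lie in $[0,1]$, may depend on the data, and satisfy $1-\alpha_1,\,1-\alpha_2\le Lr_{XX}$ and $1-\alpha_3\le Lr_{XY}$.

**(C2)** The eigenvalues of $\Sigma_{XX}$ and $C^*$ lie in $[1/\kappa,\kappa]$.

The requirement on the weights is implied by the one in WLL's theorem. The noise levels of the two updates are
$$r_B=r_{XY}+\min(r,hr_{XX}),\qquad r_C=br+r_{YY}.$$
The first lemma contains all of the probability in the proof.

**Lemma 1.** *Under (C1) and (C2), there is $M=M(L,\kappa)\ge1$ such that, with probability at least $1-2/p-4/(pq)-2/q$,*
$$\begin{aligned}\|\hat\Sigma_{XX}-\Sigma_{XX}\|_\infty&\le Mr_{XX},&\qquad \|W\|_\infty&\le Mr,\\ \|S(B^*)-\Sigma_\epsilon\|_\infty&\le Mr_C,& \|WC^*\|_\infty&\le Mr_B.\end{aligned}\tag{3.1}$$

Put $K=64\kappa^3M$ and
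$$\mathcal N=\Big\{C=C^\top:\ \|C-C^*\|_2\le \frac1{2\kappa\sqrt q}\Big\}.$$
The next two lemmas are deterministic, and assume (C2) and (3.1). The conclusion of each supplies the hypothesis of the other.

**Lemma 2.** *Let $Ks_Br_{XX}\le1$. Suppose that $C\in\mathcal N$ and $\lambda\ge Kr_B$, or that $C=I$ and $\lambda\ge Kr$. Then a B-update of $C$ exists, and every such update satisfies*
$$\|B-B^*\|_F\le4\kappa^2\sqrt{s_B}\,\lambda,\qquad \|B-B^*\|_1\le16\kappa^2s_B\lambda,$$
$$\|S(B)-\Sigma_\epsilon\|_\infty\le\tfrac K2\{r_C+s_B\lambda(\lambda+r)\}.$$

**Lemma 3.** *Suppose that $\|S(B)-\Sigma_\epsilon\|_\infty\le\mu/2$ and $0<K\sqrt{qs_C}\,\mu\le1$. Then the C-update of $B$ exists, is unique, lies in the interior of $\mathcal N$, and satisfies*
$$\|C-C^*\|_F\le4\kappa^2\sqrt{s_C}\,\mu,\qquad \|C-C^*\|_1\le16\kappa^2s_C\mu .$$

Alternating the lemmas gives a finite-sample result for any missingness pattern.

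**Theorem 1.** *Assume (C1) and (C2). Let $Ks_Br_{XX}\le1$, $\lambda_{B_0}\ge Kr$, $\lambda_B\ge Kr_B$, and*
$$K\{r_C+s_B\lambda(\lambda+r)\}\le\mu\le\frac1{K\sqrt{qs_C}}\quad\text{for }\lambda\in\{\lambda_{B_0},\lambda_B\},\ \mu\in\{\lambda_{C_0},\lambda_C\}.\tag{3.2}$$
*On the event (3.1), all updates of the algorithm exist, and $F$ has a local minimizer with $C\in\mathcal N$. If $(\hat B,\hat C)$ is any such local minimizer, or any iterate with $t\ge1$, then*
$$\begin{aligned}\|\hat B-B^*\|_F&\le4\kappa^2\sqrt{s_B}\,\lambda_B,&\qquad\|\hat B-B^*\|_1&\le16\kappa^2s_B\lambda_B,\\ \|\hat C-C^*\|_F&\le4\kappa^2\sqrt{s_C}\,\lambda_C,&\|\hat C-C^*\|_1&\le16\kappa^2s_C\lambda_C.\end{aligned}$$

We now substitute the penalties of WLL. These involve exponents $\tau_1,\tau_2\in\{-\infty\}\cup[0,1]$. The largest number of subjects having two given predictors but lacking a given response is of order $n_{XX}^{\tau_1}$. The largest number having a given predictor and response but lacking another given predictor is of order $n_{XY}^{\tau_2}$. Put
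$$m=\min\big(n_{XX}^{1-\tau_1/2},n_{XY}^{1-\tau_2/2}\big),\qquad m'=\min\big(n_{XX}^{(1-\tau_1)/2},n_{XY}^{(1-\tau_2)/2}\big).$$
With $1/\infty=0$, the rates in their theorem are
$$\rho_B=\frac{h\sqrt{\log(pq)}}m+r_{XY},\qquad \rho_C=\|C^*\|_2^2\Big(\frac{s_Bh\sqrt{\log(pq)}}m+b^2r\Big).$$
The three conditions on the sample sizes are as follows.

**(C3)** Either $n_{XX}\asymp n_{XY}$ or $\tau_1=\tau_2=1$.

**(C4)** $\rho_C\gtrsim r+r_{YY}$.

**(C5)** $s_B(\rho_B+r)+\sqrt{qs_C}\,\rho_C\to0$.

Condition (C4) holds if $b\gtrsim1$ and $n_{YY}\gtrsim n_0$. Under (C3) with $h\gtrsim1$, Condition (C5) holds whenever the two $\ell_1$ bounds below tend to zero.

**Theorem 2 (the bounds of WLL, Theorem 3.4).** *Assume (C1)–(C5). For a large enough constant $A$, take*
$$\lambda_B=A\Big(\frac{h\sqrt{\log p}}m+r_{XY}\Big),\qquad \lambda_C=A\|C^*\|_2^2\Big(b^2+\frac{s_Bh}{m'}\Big)r,$$
*and initialize with $\lambda_{B_0}=Ar$ and $\lambda_{C_0}=\lambda_C$. For all large samples, with probability at least $1-4/p-4/(pq)-4/q$, the estimators described in Theorem 1 exist and satisfy*
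$$\begin{aligned}\|\hat B-B^*\|_F&\lesssim\sqrt{s_B}\,\rho_B,&\qquad\|\hat B-B^*\|_1&\lesssim s_B\rho_B,\\ \|\hat C-C^*\|_F&\lesssim\sqrt{s_C}\,\rho_C,&\|\hat C-C^*\|_1&\lesssim s_C\rho_C.\end{aligned}$$

Any other initial penalties allowed by Theorem 1 give the same conclusion.

Theorem 1 also permits other choices of $\lambda_B$ and $\lambda_C$. Suppose only (C1), (C2) and $s_Br+\sqrt{qs_C}(r+r_C)\to0$. Taking the penalties to be large multiples of $r$ and $r+r_C$ gives
$$\|\hat B-B^*\|_F\lesssim\sqrt{s_B}\,r,\qquad \|\hat C-C^*\|_F\lesssim\sqrt{s_C}\,\{(1+b)r+r_{YY}\}.$$
When $\tau_1=\tau_2=1$, this removes the factors $h$ and $s_Bh$ from WLL's rates and replaces $b^2$ by $1+b$.

## 4. Examples

All examples are Gaussian, satisfy (C1) and (C2), and have bounded $b$, $h$ and $\|C^*\|_{L_1}$. Examples 1 and 3 use weights equal to one, $R=\infty$, and the penalties of Theorem 2.

**Example 1 (the global minimizer is inconsistent).** Take complete data with $p=2n$, $q=20$, $\Sigma_{XX}=I$, $C^*=I$ and $B^*=e_1e_1^\top$. Conditions (C3)–(C5) hold, and $\lambda_B\asymp\lambda_C\asymp\sqrt{\log n/n}$.

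The smallest singular value of the $n\times2n$ design $X$ is at least $\sqrt{2n}-\sqrt n-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). So $B^\circ=X^\top(XX^\top)^{-1}Y$ has $\|B^\circ\|_F=O_p(1)$, $\|B^\circ\|_1=O_p(\sqrt n)$ and $S(B^\circ)=0$. Therefore
$$F(B^\circ,I/\lambda_C)=q\log\lambda_C+q+O_p(\sqrt{\log n})\to-\infty .$$
For complete data $S(B)\succeq0$, so $F(B,C)\ge-q\log\|C\|_2$. Every global minimizer thus has $\|\hat C\|_2\to\infty$ in probability.

**Example 2 (without (C3) or (C4), no estimator attains the rates).** Let $p=q=20$, so that the asserted probability is $0.59$. Let $k\to\infty$ and $\theta\in\{0,1/k\}$.

(a) Let $Y$ be complete, with two modalities of predictors. Suppose $k$ subjects have both modalities, $k^3$ have only the first, and $k^3$ have only the second. Put $X_1$ and $X_2$ in different modalities, and let
$$\operatorname{Cov}(X_1,X_2,Y_1)=\begin{pmatrix}1&\theta&1\\ \theta&1&1\\1&1&3\end{pmatrix}.$$
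All other variables are independent standard normal. Only (C3) fails, and $\rho_B\asymp k^{-3/2}$.

Since $B^*_{11}=1/(1+\theta)$, the two coefficient matrices are at least $1/(k+1)$ apart. Only the $k$ complete subjects have a law depending on $\theta$, so the Kullback–Leibler divergence between the two models is $O(1/k)$. By Pinsker's inequality, their total variation distance tends to zero. Hence no estimator is within $O(k^{-3/2})$ of $B^*$ with probability $0.59$ under both. This is Le Cam's two-point argument. The dependence on the cross-modality sample size agrees with Risebrow and Berrett (2026).

(b) Let $X$ be complete, with $\Sigma_{XX}=I$, $B^*=e_3e_3^\top$ and $\Sigma_\epsilon=I+\theta(e_1e_2^\top+e_2e_1^\top)$. Suppose $k$ subjects are complete, $k^3$ lack $Y_1$, and $k^3$ lack $Y_2$. Only (C4) fails, and $\rho_C\asymp k^{-3/2}$. The argument in (a) now applies to $C^*$.

**Example 3 (the prescribed $\lambda_C$ can be too large).** Let $p=q\to\infty$ and $B^*=C^*=\Sigma_{XX}=I$. Observe $X$ on all $n$ subjects and $Y$ on $k\le n/2$ of them. Then $\lambda_B\asymp\rho_B\asymp r$ and $\lambda_C\asymp qr$. We work on the event (3.1).

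(a) Let $k=q^5$ and $n=q^7$. Only (C3) fails, and $\rho_C\asymp r$. Theorem 1 applies. Lemma 2 and stationarity in the diagonal entries give $(\hat C^{-1})_{jj}\ge1+\lambda_C/2$. Since $\hat C\succeq I/2$,
$$\|\hat C-I\|_F\ge\sqrt q\,\lambda_C/4\gg\sqrt{s_C}\,\rho_C .$$

(b) Let $k=q$ and $n=2q$. Only (C5) fails, and $\lambda_B\lambda_C\to\infty$. Comparing the initial objective of each column with its value at the truth, and using $\|W\|_\infty\le\lambda_{B_0}/4$, gives $\|\hat B_0\|_{L_1}\le3$.

Whenever $\|B\|_{L_1}\le3$, we have $\|S(B)\|_\infty=O(1)$. The C-update is then diagonal, with entries $1/(S(B)_{jj}+\lambda_C)$. It follows that $2\|\hat\Sigma_{XY}C\|_\infty=O(1/\lambda_C)<\lambda_B$, so the next B-update is zero. Thus $\hat B_t=0$ for all $t\ge1$, with error $\sqrt q\gg\sqrt{s_B}\,\rho_B$. Some growth condition is therefore needed, although I do not claim that (C5) is the weakest one.

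## 5. Conclusion

The Multi-DISCOM rates follow from one deviation bound and one invariant ball. A precision matrix in $\mathcal N$ yields accurate coefficients, and accurate coefficients yield a precision matrix in $\mathcal N$. The argument covers every iterate after initialization and needs no sample splitting. The overlap exponents enter only when the original penalties are substituted at the end.

## Supplementary Materials

### S1. Proof of Lemma 1

We use Bernstein's inequality in the following form (Vershynin, 2018, Section 2.7 and Theorem 2.8.1). Let $(\xi_i,\eta_i)$ be independent pairs, and put $v_i=\|\xi_i\|_{\psi_2}\|\eta_i\|_{\psi_2}$. For an absolute constant $c$, with probability at least $1-2e^{-t}$,
$$\Big|\sum_i(\xi_i\eta_i-\mathbb E\xi_i\eta_i)\Big|\le c\Big\{\Big(t\sum_iv_i^2\Big)^{1/2}+t\max_iv_i\Big\}.$$

Write $E_{XX}=\hat\Sigma_{XX}-\Sigma_{XX}$, and define $E_{XY}$ and $E_{YY}$ likewise. By (C1), $\|\operatorname{Cov}(z_i)\|_2\lesssim1$. By (2.1) and (C2), the columns of $B^*$, $C^*$ and $B^*C^*$ then have bounded Euclidean norms.

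First fix the weights, a row $j$ and a vector $a$. Let $O_{jl}$ be the set of subjects with predictors $j$ and $l$ observed, and let $d_{jl}\in\{1,\alpha_1,\alpha_2\}$ be the weight of that entry. Then
$$(\hat\Sigma_{XX}a)_j=\sum_i x_{ij}\,(w_i^\top x_i),\qquad w_{il}=\frac{d_{jl}\,a_l\,\mathbf 1\{i\in O_{jl}\}}{|O_{jl}|}.$$
Here $\sum_i\|w_i\|_2^2\le\|a\|_2^2/n_{XX}$ and $\max_i\|w_i\|_2\le\|a\|_2/n_{XX}$. The bias is $\sum_l(d_{jl}-1)(\Sigma_{XX})_{jl}a_l$, which is $O(r_{XX}\|a\|_2)$ by Cauchy–Schwarz. So, with probability at least $1-2e^{-t}$,
$$|(E_{XX}a)_j|\lesssim\|a\|_2\big(\sqrt{t/n_{XX}}+t/n_{XX}+r_{XX}\big).\tag{S.1}$$
The same computation gives (S.1) with $XY$ or $YY$ in place of $XX$.

Apply this entry by entry, with $t=5\log p$, $5\log q$ and $5\log(pq)$ in the three lines below:
$$\begin{gathered}\|E_{XX}\|_\infty\lesssim r_{XX},\\ \|E_{YY}\|_\infty\lesssim r_{YY},\\ \|E_{XY}\|_\infty,\ \|E_{XY}C^*\|_\infty\lesssim r_{XY},\qquad \|E_{XX}B^*\|_\infty,\ \|E_{XX}B^*C^*\|_\infty\lesssim r.\end{gathered}$$
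Each norm is a convex function of at most two weights. A union bound over at most four corners of their range therefore covers data-dependent weights. The total failure probability is at most
$$8p^{-3}+2q^{-3}+32(pq)^{-4}\le2/p+2/q+4/(pq).$$

Now (3.1) follows from $\|E_{XX}B^*C^*\|_\infty\le h\|E_{XX}\|_\infty$ and two consequences of (2.1):
$$W=E_{XY}-E_{XX}B^*,\qquad S(B^*)-\Sigma_\epsilon=E_{YY}-E_{XY}^\top B^*-B^{*\top}W.\qquad\square$$

### S2. The basic inequality

Let $f$ be convex and differentiable. Let $\Theta$ minimize $f+\lambda\|\cdot\|_1$ over a convex set containing $\Theta^*$, whose support $T$ has size $s$. Suppose $\|\nabla f(\Theta^*)\|_\infty\le\lambda/2$. Put $\Delta=\Theta-\Theta^*$ and $D=\langle\nabla f(\Theta)-\nabla f(\Theta^*),\Delta\rangle\ge0$.

First-order optimality and the triangle inequality give
$$\langle\nabla f(\Theta),\Delta\rangle\le\lambda(\|\Theta^*\|_1-\|\Theta\|_1)\le\lambda(2\|\Delta_T\|_1-\|\Delta\|_1).$$
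Hence $D+\frac\lambda2\|\Delta\|_1\le2\lambda\|\Delta_T\|_1$, and so
$$D\le2\lambda\sqrt s\,\|\Delta\|_F,\qquad\|\Delta\|_1\le4\sqrt s\,\|\Delta\|_F.\tag{S.2}$$

### S3. Proof of Lemma 2

If $C\in\mathcal N$, write
$$WC=WC^*\{I+\Sigma_\epsilon(C-C^*)\}.\tag{S.3}$$
The matrix in braces has $L_1$ norm at most $1+\sqrt q\,\kappa\|C-C^*\|_2\le3/2$. In both cases of the lemma, we therefore have
$$\|WC\|_\infty\le\lambda/4,\qquad C\succeq I/(2\kappa).$$
By (2.2), the objective is at least $\frac\lambda2\|B\|_1$ minus a constant, uniformly over these $C$. So a minimizer exists.

Apply (S.2) to $f(B)=\langle C,S(B)\rangle$, whose gradient is $2(\hat\Sigma_{XX}U-W)C$. Put $Q=\operatorname{tr}(U^\top\hat\Sigma_{XX}U)$. Then $D=2\langle C,U^\top\hat\Sigma_{XX}U\rangle\ge Q/\kappa$. Since $\|U\|_1^2\le16s_B\|U\|_F^2$ and $Ks_Br_{XX}\le1$,
$$\frac{\|U\|_F^2}{2\kappa}\le\frac{\|U\|_F^2}{\kappa}-Mr_{XX}\|U\|_1^2\le Q\le2\kappa\lambda\sqrt{s_B}\,\|U\|_F .$$
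Thus $\|U\|_F\le4\kappa^2\sqrt{s_B}\,\lambda$, $\|U\|_1\le16\kappa^2s_B\lambda$ and $Q\le8\kappa^3s_B\lambda^2$.

The entries of a positive semidefinite matrix are bounded in absolute value by its trace. So (2.2) gives
$$\|S(B)-\Sigma_\epsilon\|_\infty\le Mr_C+2Mr\|U\|_1+Q\le\tfrac K2\{r_C+s_B\lambda(\lambda+r)\}.\qquad\square$$

### S4. Proof of Lemma 3

The objective is strictly convex and is at least $\operatorname{tr}(C)/\kappa-\log\det C$. Its sublevel sets are therefore compact subsets of the positive definite cone, and it has a unique minimizer $C$.

Apply (S.2) to $f(C)=\langle C,S(B)\rangle-\log\det C$, for which $\nabla f(C^*)=S(B)-\Sigma_\epsilon$. With $V=C-C^*$, we have $\Sigma_\epsilon-C^{-1}=\Sigma_\epsilon VC^{-1}$ and $\|C\|_2\le\kappa+\|V\|_F$. Hence
$$\frac{\|V\|_F^2}{\kappa(\kappa+\|V\|_F)}\le\|C^{-1/2}V\Sigma_\epsilon^{1/2}\|_F^2=D\le2\mu\sqrt{s_C}\,\|V\|_F .$$
Since $2\kappa\mu\sqrt{s_C}\le1/2$, this rearranges to
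$$\|V\|_F\le4\kappa^2\sqrt{s_C}\,\mu<\frac1{2\kappa\sqrt q}.$$
The $\ell_1$ bound follows from (S.2). $\square$

### S5. Proof of Theorem 1

Lemma 2 applies to $\hat B_0$. By (3.2), every matrix produced by Lemma 2 satisfies the hypothesis of Lemma 3. Every matrix produced by Lemma 3 lies in $\mathcal N$, so Lemma 2 applies again. Induction proves the claims about the iterates.

The function $F$ is convex in each argument, so a local minimizer minimizes it in each argument separately. If its second component lies in $\mathcal N$, Lemma 2 and then Lemma 3, with $R=\infty$, give the bounds.

For existence, let $(B,C)$ minimize $F$ over $\mathbb R^{p\times q}\times\mathcal N$. This is possible by the uniform lower bound in Section S3 and the compactness of $\mathcal N$. Then $B$ is a B-update of $C$. By the two lemmas, the unique minimizer of $F(B,\cdot)$ is interior to $\mathcal N$, so it equals $C$. Thus $(B,C)$ is a local minimizer of $F$. $\square$

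### S6. Proof of Theorem 2

We check the hypotheses of Theorem 1. If $n_{XX}\asymp n_{XY}$, then $r_B\le2r\asymp r_{XY}$. If $\tau_1=\tau_2=1$, then $m=\sqrt{n_0}\le\sqrt{n_{XX}}$. In both cases $1/m\asymp1/(m'\sqrt{n_0})$, and so
$$Ar_B\lesssim\lambda_B\le A\rho_B,\qquad\lambda_C\asymp A\rho_C,$$
with constants independent of $A$.

By (C4), $r_C\le(1+b^2)r+r_{YY}\lesssim\rho_C$ and $\rho_B+r\lesssim\rho_C$. Fix $A\ge K$ so large that $\lambda_B\ge Kr_B$ and $\lambda_C\ge2Kr_C$. For $\lambda\in\{\lambda_{B_0},\lambda_B\}$, Condition (C5) gives
$$s_B\lambda(\lambda+r)\lesssim s_B(\rho_B+r)^2=o(\lambda_C),\qquad s_Br_{XX}\to0,\qquad\sqrt{qs_C}\,\lambda_C\to0.$$
Theorem 1 therefore applies for all large samples, and Lemma 1 gives the probability. $\square$
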